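\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\large\arabic{section}. \textsc{#1}}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\wln}{\Rightarrow}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Exact Rates and Limit Laws for Nonparametric and Varying Coefficient Modal Regression with Small Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
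\maketitle

\centerline{\sc Summary}
Yao and Xiang (2016) found the rate and the normal limit of a local maximizer of the local polynomial modal regression criterion, assuming $nh_1h_2^5\to\infty$ and $h_1^{p+1}/h_2\to0$. We replace both assumptions by $nh_1h_2/\log(nh_1)\to\infty$, in which the power of $h_2$ cannot be lowered, and we treat the global maximizer. When $nh_1h_2^5$ has a finite positive limit, the limit law is that of the maximizer of a Gaussian field with parabolic drift. When $nh_1h_2^5\to0$, the estimator is again asymptotically normal, at the rate $[nh_1h_2\log\{1/(nh_1h_2^5)\}]^{-1/4}$. Its covariance is no longer of sandwich form, and fitting more parameters can reduce it. For varying coefficient models, this last limit depends on the geometry of the design. It holds if every nontrivial proper subspace of the covariate space carries less than its proportional share of a weighted design distribution. It fails, along suitable bandwidths, whenever some subspace carries more. The results yield one confidence interval that is valid in all three regimes.

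\bigskip
\noindent{\it Some key words:} Extreme values; Local polynomial regression; Modal regression; Small bandwidth; Subspace concentration.

\csection{Introduction}
Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of a predictor and a response. Modal regression describes their relationship through the highest point of the conditional density of the response. Kernel estimation of the mode of a single density goes back to Parzen (1962); see also Eddy (1980), Romano (1988) and Grund and Hall (1995). Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014) studied linear conditional modes. Yao and Xiang (2016) introduced local polynomial modal regression (LPMR) of degree $p$, with a bandwidth $h_1$ for the predictor and a bandwidth $h_2$ for the response. Their main theorem assumes
\begin{equation}\label{old}
nh_1h_2^5\to\infty,\qquad h_1^{p+1}/h_2\to0,
\end{equation}
and gives a local maximizer with error $O_p\{(nh_1h_2^3)^{-1/2}+h_1^{p+1}+h_2^2\}$. They also proved asymptotic normality and extended it to varying coefficient models.

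Other work covers sets of local modes (Chen et al., 2016), empirical risk minimization (Feng et al., 2020), partially linear models (Ullah et al., 2023) and the choice of kernel (Yamasaki and Tanaka, 2023). Ota et al.\ (2019) obtained a Chernoff limit for a different estimator, based on quantile regression. The normal limits in this literature come from linearizing the score equation. This needs a consistent Hessian, which is the role of the first condition in (\ref{old}). That condition already fails for $h_1\asymp h_2\asymp n^{-1/6}$, the usual order for conditional density estimation. At the opposite extreme of no smoothing, the midpoint of the shortest spacing of a univariate sample has a nondegenerate limit (arXiv:2612.18415). We know of no published limit theory for LPMR between these extremes.

This article supplies such a theory. When $nh_1h_2^5\to0$, the criterion has many peaks, and the problem is to locate the highest. For a local constant fit, distant peaks use essentially disjoint observations. For a general regression fit they do not, because very different fitted curves can cross. With discrete covariates, the correlation need not even decay with distance. We determine, apart from a boundary case, the designs for which this dependence changes the limit. Our improvement is in the range of bandwidths and in the exact rate and law throughout that range. The best rate obtainable by tuning LPMR is unchanged.

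Section 2 gives the results for one predictor, and Section 3 treats varying coefficients. Section 4 contains examples and a confidence interval, and Section 5 lists what remains open. All proofs are in the Appendix.

\csection{Nonparametric Modal Regression}
We first recall the estimator and then state its asymptotic properties.

\csubsection{Model introduction}
Write $y=m(x)+\epsilon$, where $x$ is a scalar with density $f$ and the conditional density $g(\cdot\mid x)$ of $\epsilon$ is largest at zero. Let $K$ be a kernel and $\phi$ the standard normal density. The LPMR estimator at $x_0$ maximizes
\begin{equation}\label{crit}
\sum_{i=1}^nK\Big(\frac{x_i-x_0}{h_1}\Big)\,\phi\Big(\frac{y_i-\sum_{v=0}^p\beta_v(x_i-x_0)^v}{h_2}\Big).
\end{equation}
We let $\hat\beta$ be any measurable global maximizer over $\R^{p+1}$, and put $\hat m_v(x_0)=v!\hat\beta_v$. The maximum is attained. Indeed, along a suitable maximizing sequence each residual converges in $[-\infty,\infty]$, and the finite limits are the residuals of some $\beta$ because affine subspaces are closed.

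Let $\hat\theta$ be the vector of scaled errors $h_1^v\{\hat m_v(x_0)-m^{(v)}(x_0)\}/v!$, $v=0,\ldots,p$. Our bandwidth condition is
\begin{equation}\label{bw}
h_1\to0,\qquad h_2\to0,\qquad nh_1\to\infty,\qquad nh_1h_2/\log(nh_1)\to\infty.
\end{equation}
For bandwidths tending to zero, it is implied by the first condition in (\ref{old}). Define
\[
\gamma_n=nh_1h_2^5,\qquad
r_n=\begin{cases}(nh_1h_2^3)^{-1/2},&\gamma_n\ge1,\\[2pt]
\{nh_1h_2\log(e/\gamma_n)\}^{-1/4},&\gamma_n<1.\end{cases}
\]
Both expressions equal $h_2$ at $\gamma_n=1$.

\csubsection{Theoretical properties}
The regularity conditions are listed in the Appendix.

\begin{thm}\label{rate}
Under (A1)--(A5) and (\ref{bw}),
\[
h_1^v\big|\hat m_v(x_0)-m^{(v)}(x_0)\big|=O_p(r_n+h_1^{p+1}+h_2^2),\qquad v=0,\ldots,p.
\]
\end{thm}

For bounded $K$, conditions (A1)--(A4) follow from those of Yao and Xiang (2016). Condition (A5) says that the mode is well separated, and serves only to exclude distant maxima. Without it, Theorems \ref{rate} and \ref{law} hold for the maximizer over a small fixed ball of scaled errors, which is a local maximizer with probability tending to one. Their Theorem 2.1 is therefore a special case when $K$ is bounded.

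For the limit laws, put $\bv(t)=(1,t,\ldots,t^p)^T$, $e_1=\bv(0)$, $g_k=g^{(k)}(0\mid x_0)$, and
\[
S=\int K\bv\bv^T,\quad S^*=\int K^2\bv\bv^T,\quad c_p=\int t^{p+1}K(t)\bv(t)\,dt,\quad \nu_0=\int K^2.
\]
The bias vector is
\[
b_n=h_1^{p+1}\frac{m^{(p+1)}(x_0)}{(p+1)!}S^{-1}c_p-h_2^2\frac{g_3}{2g_2}e_1.
\]

\begin{thm}\label{law}
Assume (A1)--(A5), (\ref{bw}) and $h_1^{p+1}+h_2^2=O(r_n)$.
\begin{enumerate}
\item[(a)] If $\gamma_n\to\infty$, then
\[
r_n^{-1}(\hat\theta-b_n)\wln N\Big(0,\frac{g_0}{4\sqrt\pi f(x_0)g_2^2}S^{-1}S^*S^{-1}\Big).
\]
\item[(b)] If $\gamma_n\to\gamma\in(0,\infty)$, then $h_2^{-1}(\hat\theta-b_n)$ converges in law to the almost surely unique maximizer of $\G(s)-\sqrt\gamma f(x_0)|g_2|s^TSs/2$. Here $\G$ is the smooth centered Gaussian field on $\R^{p+1}$ with covariance
\[
\E\,\G(s)\G(s')=\frac{f(x_0)g_0}{2\sqrt\pi}\int K^2(t)\exp\big[-\{\bv(t)^T(s-s')\}^2/4\big]dt.
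\]
\item[(c)] If $\gamma_n\to0$, then
\[
r_n^{-1}(\hat\theta-b_n)\wln N\Big(0,\frac1{|g_2|}\Big\{\frac{\nu_0g_0}{\sqrt\pi\,(p+1)f(x_0)}\Big\}^{1/2}S^{-1}\Big).
\]
\end{enumerate}
\end{thm}

Part (a) is the limit found by Yao and Xiang, now for the global maximizer. All three limits are nondegenerate, so $r_n$ is the exact order of the stochastic error. In case (c), their rate expression would overstate the error by the diverging factor $\{\log(e/\gamma_n)/\gamma_n\}^{1/4}$. In particular, consistency does not require $nh_1h_2^3\to\infty$. The next result shows that the power of $h_2$ in (\ref{bw}) is the right one.

\begin{thm}\label{incons}
Assume (A1)--(A4), $h_1\to0$ and $nh_1\to\infty$. If $nh_1h_2\le(nh_1)^{-\delta}$ for some $\delta>0$, then $\hat\theta$ does not converge to zero in probability.
\end{thm}

\csection{Nonparametric Varying Coefficient Modal Regression}
Now let $y=\bx^Tm(u)+\epsilon$. The index $u$ is a scalar with density $f$, the vector $\bx\in\R^q$ has first entry one, and $m$ is a vector of $q$ functions. The conditional density $g(\cdot\mid\bx,u)$ of $\epsilon$ is largest at zero. Both discrete and continuous covariates are allowed. The estimator is a global maximizer, over $\beta_0,\ldots,\beta_p\in\R^q$, of
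\[
\sum_{i=1}^nK\Big(\frac{u_i-u_0}{h_1}\Big)\,\phi\Big(\frac{y_i-\sum_{v=0}^p\bx_i^T\beta_v(u_i-u_0)^v}{h_2}\Big).
\]
Yao and Xiang considered $p=1$. Let $D=(p+1)q$, and stack the vectors $h_1^v\{\hat\beta_v-m^{(v)}(u_0)/v!\}$ into $\hat\theta\in\R^D$.

Write $\E_0$ for expectation given $u=u_0$, and $g_k=g^{(k)}(0\mid\bx,u_0)$. Set
\[
\Delta=\E_0(|g_2|\bx\bx^T),\qquad A=f(u_0)\,S\otimes\Delta,\qquad
\Omega=\frac{f(u_0)}{4\sqrt\pi}\,S^*\otimes\E_0(g_0\bx\bx^T),
\]
\[
b_n=h_1^{p+1}S^{-1}c_p\otimes\frac{m^{(p+1)}(u_0)}{(p+1)!}+\frac{h_2^2}2\,e_1\otimes\Delta^{-1}\E_0(g_3\bx).
\]
Let $\G$ be the smooth centered stationary Gaussian field on $\R^D$ with covariance
\begin{equation}\label{cov}
\E\,\G(s)\G(s')=\frac{f(u_0)}{2\sqrt\pi}\,\E_0\int g_0K^2(t)\exp\big[-\{(\bv(t)\otimes\bx)^T(s-s')\}^2/4\big]dt.
\end{equation}
Its variance is $\tau^2=\nu_0f(u_0)\E_0(g_0)/(2\sqrt\pi)$. Denote by $\zeta_\gamma$ the maximizer of $\G(s)-\sqrt\gamma\,s^TAs/2$.

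For small bandwidths, the design also enters through the probability measure $\omega(\cdot)=\E_0\{g_01(\bx\in\cdot)\}/\E_0(g_0)$. The relevant condition is
\begin{equation}\label{sub}
\omega(\cV)<\frac{\dim\cV}{q}\quad\text{for every linear subspace }\cV\text{ with }0<\dim\cV<q.
\end{equation}
It is vacuous for $q=1$. It holds automatically if all covariates other than the intercept are jointly continuous. A condition of the same form governs the existence of Tyler's scatter functional (D\"umbgen and Tyler, 2005).

\begin{thm}\label{vrate}
Under (A1)--(A5), (\ref{bw}) and (\ref{sub}), $\hat\theta=O_p(r_n+h_1^{p+1}+h_2^2)$. Without (\ref{sub}), the same holds with $r_n$ multiplied by $\{\log(e/\gamma_n)\}^{1/2}$ when $\gamma_n<1$.
\end{thm}

\begin{thm}\label{vlaw}
Assume (A1)--(A5), (\ref{bw}) and $h_1^{p+1}+h_2^2=O(r_n)$.
\begin{enumerate}
\item[(a)] If $\gamma_n\to\infty$, then $r_n^{-1}(\hat\theta-b_n)\wln N(0,A^{-1}\Omega A^{-1})$.
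\item[(b)] If $\gamma_n\to\gamma\in(0,\infty)$, then $h_2^{-1}(\hat\theta-b_n)\wln\zeta_\gamma$.
\item[(c)] If $\gamma_n\to0$ and (\ref{sub}) holds, then
\begin{equation}\label{small}
r_n^{-1}(\hat\theta-b_n)\wln N\big(0,\tau\sqrt{2/D}\,A^{-1}\big).
\end{equation}
\end{enumerate}
\end{thm}

The threshold in (\ref{sub}) is sharp for every design.

\begin{thm}\label{nec}
Assume (A1)--(A5), and suppose that $\omega(\cV)>\dim\cV/q$ for some subspace $\cV$. Then (\ref{small}) is false for some bandwidths that satisfy (\ref{bw}), $\gamma_n\to0$ and $h_1^{p+1}+h_2^2=o(r_n)$.
\end{thm}

Informally, the observations with $\bx\in\cV$ produce a fraction $\omega(\cV)$ of the variance of the criterion, but involve only a fraction $\dim\cV/q$ of the parameters. If the first fraction exceeds the second, there are too few distinct fits to these observations for them to supply their share of the highest peak. The same competition occurs in the nonhierarchical random energy model of Bolthausen and Kistler (2006).

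\csection{Examples and Application}
\csubsection{Examples}
\textbf{Example 1:} Take $p=1$ in Section 2. For $h_1=h_2=n^{-1/6}$, case (b) applies and the error has order $n^{-1/6}$. For $h_1=h_2=n^{-1/5}$, the exact order is $n^{-3/20}(\log n)^{-1/4}$, whereas $(nh_1h_2^3)^{-1/2}=n^{-1/10}$. For $h_1=h_2=n^{-1/3}$, the exact order is $n^{-1/12}(\log n)^{-1/4}$, whereas $(nh_1h_2^3)^{-1/2}$ diverges.

\medskip\noindent
\textbf{Example 2:} In case (a), the local constant and local linear estimators of $m(x_0)$ have the same asymptotic variance. In case (c), the local linear variance is smaller by the factor $2^{-1/2}$. Suppose further that we add $k$ centered covariates of pure noise, independent and uniformly distributed, and fit the model of Section 3. By (\ref{small}), the asymptotic variance of the intercept is multiplied by $(k+1)^{-1/2}$.

\medskip\noindent
\textbf{Example 3:} Let the error be independent of $\bx$ given $u$, and compute probabilities given $u=u_0$. With an intercept and two binary covariates, (\ref{sub}) holds exactly when each of the four cells has probability below $1/3$. With an intercept and one binary covariate, the criterion separates into two criteria of the form (\ref{crit}). If the baseline group has probability $\varpi$, Theorem \ref{law}(c) shows that the asymptotic variance of the intercept is $(2\varpi)^{1/2}$ times the value in (\ref{small}). The two agree only at the boundary value $\varpi=1/2$.

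\csubsection{A confidence interval for all three regimes}
In practice one does not know which regime applies. Since all three limits are symmetric, the convex hull method of Kuchibhotla et al.\ (2024) avoids the need to know. Fix $k$, and compute $\hat m_v(x_0)$ on each of $k$ disjoint subsamples of size $\lfloor n/k\rfloor$.

\begin{thm}\label{ci}
Assume (A1)--(A5), (\ref{bw}) and $h_1^{p+1}+h_2^2=o(r_n)$. The interval between the smallest and the largest of the $k$ estimates contains $m^{(v)}(x_0)$ with probability tending to $1-2^{1-k}$. Under (\ref{sub}), the same holds for each coefficient function in Section 3.
\end{thm}

The sequence $\gamma_n$ need not converge, and no derivative of $g$ has to be estimated.

\csection{Concluding Remarks}
The condition $nh_1h_2^5\to\infty$ marks the range in which LPMR can be linearized. Consistency and asymptotic normality extend far beyond it, with a different rate and covariance. We have not treated equality in (\ref{sub}), identified the limit for general designs that violate it, or covered the subpolynomial gap between (\ref{bw}) and Theorem \ref{incons}. The results concern the global maximizer, which the modal EM algorithm is not guaranteed to find.

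\begin{center}{\large\sc Appendix}\end{center}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{lem}{0}

We work in the model of Section 3. Section 2 is the case $q=1$, with $x$ in place of $u$, so Theorems \ref{rate} and \ref{law} follow from Theorems \ref{vrate} and \ref{vlaw}.

\medskip\noindent{\bf Technical Conditions} (for $u$ in a neighborhood of $u_0$):
\begin{description}
\item[\rm(A1)] The function $m$ has $p+1$ derivatives, and the last is continuous at $u_0$.
\item[\rm(A2)] The density $g(t\mid\bx,u)$ is bounded, has three bounded derivatives in $t$ on a fixed neighborhood of zero, and satisfies $g'(0\mid\bx,u)=0$. For $k\le3$, $g^{(k)}(t\mid\bx,u)\to g_k$ uniformly in $\bx$ as $(t,u)\to(0,u_0)$. Both $g_0$ and $-g_2$ are bounded below by a positive constant.
\item[\rm(A3)] The vector $\bx=(\bx^{\rm d},\bx^{\rm c})$ is bounded, and $\bx^{\rm c}$ may be absent. The part $\bx^{\rm d}$ contains the intercept and takes finitely many values, called strata, which span its ambient space. The pair $(u,\bx)$ has a bounded density $f(u,\bx)$, continuous in $u$ at $u_0$, with respect to counting measure in $\bx^{\rm d}$ and Lebesgue measure in $(u,\bx^{\rm c})$. Every stratum has positive mass under $f(u_0,\cdot)$.
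\item[\rm(A4)] The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$.
\item[\rm(A5)] For each $\varepsilon>0$, $\inf_{\bx,u}\{g(0\mid\bx,u)-\sup_{|t|\ge\varepsilon}g(t\mid\bx,u)\}>0$.
\end{description}

Write $h=h_2$, $N=nh_1$, $a=Nh$ and $b=h_1^{p+1}+h^2$. The letters $c,C$ denote positive constants that may change, and ``wpa1'' means with probability approaching one. For a measure $\mu$ we write $\mu(F)=\int F\,d\mu$. By passing to subsequences, we may assume $\gamma_n\to\gamma\in[0,\infty]$.

To an observation with $\bar u=(u-u_0)/h_1\in[-1,1]$, attach $w=(\bar u,\bx)$, $z=\bv(\bar u)\otimes\bx$, $K=K(\bar u)$ and $\xi=\{\epsilon+R(w)\}/h$. Here $R$ is the Taylor remainder of $\bx^Tm(u)$, so that, uniformly in $w$,
\[
R(w)=h_1^{p+1}\{\bar u^{p+1}\bx^Tm^{(p+1)}(u_0)/(p+1)!+o(1)\}.
\]
The number of these observations is binomial with success probability $O(h_1)$. The total variation distance from a binomial law to the Poisson law of the same mean is at most the success probability (Barbour and Hall, 1984). We may therefore assume that the points $(w,\xi)$ form a Poisson process $\eta$ with intensity
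\[
\mu(dw,d\xi)=a\,g^w(h\xi-R)\,\Pi_n(dw)\,d\xi,
\]
where $g^w=g(\cdot\mid\bx,u_0+h_1\bar u)$ and $\Pi_n$ has density $f(u_0+h_1\bar u,\bx)$. By dominated convergence, $\Pi_n$ tends in total variation to the measure $\Pi$ with density $f(u_0,\bx)$. The point $\hat s=\hat\theta/h$ maximizes
\[
M(s)=\eta\{K\phi(\xi-z^Ts)\}.
\]
We use repeatedly the formula $\log\E e^{\eta(F)}=\mu(e^F-1)$. We also use two consequences of (A2): $|g^w(t)-g^w(0)|\le Ct^2$ for all $t$, and $g^w(t)\le g^w(0)-ct^2$ for small $|t|$.

For a Schwartz function $\psi$, let $\|\psi\|_*=\max_{k\le D}(\|\psi^{(k)}\|_\infty+\|\psi^{(k)}\|_2)$.

\begin{lem}\label{fluct}
Let $\eta'$ be Poisson with intensity $\mu'\le Ca\,\Pi_n(dw)d\xi$, let $|\varphi|\le C$, and put $Z(s)=(\eta'-\mu')\{\varphi(w)\psi(\xi-z^Ts)\}$. For every unit cube $I$ and $t\ge1$,
\[
P\Big\{\sup_I|Z|>C\|\psi\|_*(\sqrt{at}+t)\Big\}\le2e^{-t}.
\]
For nonrandom $s'$ and $L_s=\log(e+|s-s'|)$, we have $\sup_s|Z(s)|/(\sqrt{aL_s}+L_s)=O_p(\|\psi\|_*)$.
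\end{lem}

\begin{proof}
Take $\|\psi\|_*=1$. The fundamental theorem of calculus, used in each coordinate, gives $\sup_I|Z|\le\sum_{\iota\in\{0,1\}^D}\int_I|\partial^\iota Z|$. For $0<\rho\le2^D$, we have $\E e^{\rho|\partial^\iota Z(s)|}\le2e^{Ca\rho^2}$. By Jensen's inequality, $\E\exp(\rho\sup_I|Z|)\le2e^{Ca\rho^2}$ for $\rho\le1$. Apply Markov's inequality with $\rho=\min(1,\sqrt{t/a})$. For the second claim, sum over a tiling by unit cubes, with $t$ a large multiple of $L_s$ at the center of each cube.
\end{proof}

The mean of $M(\theta/h)$ is $aQ_n(\theta)$, where
\[
Q_n(\theta)=\int K\,(g^w*\phi_h)(z^T\theta-R)\,d\Pi_n,\qquad\phi_h=h^{-1}\phi(\cdot/h).
\]
Split $g^w$ by a smooth cutoff around zero. Near zero, the outer part contributes less than any power of $h$ to $g^w*\phi_h$ and its derivatives. Hence, uniformly in $w$, $(g^w*\phi_h)'(0)=h^2\{g_3/2+o(1)\}$, and $(g^w*\phi_h)''(t)\to g_2$ as $t\to0$ and $n\to\infty$. It follows that
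\[
\nabla Q_n(0)=Ab_n+o(b),\qquad\nabla^2Q_n(\theta)\to-A\quad(\theta\to0,\ n\to\infty).
\]
The matrix $A$ is positive definite. Thus $Q_n$ is uniformly strongly concave on a fixed ball $|\theta|\le\varepsilon_0$, and its maximizer there is $\theta^*_n=b_n+o(b)$. Put $s^*_n=\theta^*_n/h$, and from now on let $Z=M-\E M$.

\begin{lem}\label{crude}
Let $d_n=|\hat s-s^*_n|$. Then $d_n=o_p(1)$ if $\gamma=\infty$, and $d_n=O_p(1)$ if $0<\gamma<\infty$. If $\gamma=0$, then $\hat\theta=O_p[b+r_n\{\log(e/\gamma_n)\}^{1/2}]$.
\end{lem}

\begin{proof}
Since $\phi$ has bounded variation, the functions $K\phi(\xi-z^Ts)$, $s\in\R^D$, form a fixed bounded class of VC type. For such a class, with second moments at most $v^2\le1/2$, the expected supremum of the absolute centered sum of $k$ i.i.d.\ terms is at most $C\{v\sqrt{k\log(1/v)}+\log(1/v)\}$ (Chernozhukov et al., 2014, Corollary 5.1). Condition on the number of points, which is asymptotic to its mean, of order $N$, and take $v^2=Ch$. Since $\log(1/h)\le\log N=o(a)$, we get $\sup_s|Z(s)|=o_p(a)$.

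As $A$ is positive definite and $z$ is bounded, $\int K1(|z^Tv|\ge c)\,d\Pi_n\ge c$ for all unit vectors $v$. Then (A5) gives $\sup_{|\theta|\ge\varepsilon_0}Q_n(\theta)\le Q_n(0)-c$, so $|\hat\theta|<\varepsilon_0$ wpa1. This is the only use of (A5).

On this event $\log(e+d_n)=O(\log N)=o(a)$. The inequality $M(\hat s)\ge M(s_n^*)$ and Lemma \ref{fluct} give
\[
c\,ah^2d_n^2\le Z(\hat s)-Z(s_n^*)\le O_p(1)\{a\log(e+d_n)\}^{1/2}.
\]
Since $ah^4=\gamma_n$, this says $d_n^4/\log(e+d_n)=O_p(1/\gamma_n)$. All three claims follow.
\end{proof}

Lemma \ref{crude} does not use (\ref{sub}). It gives the second assertion of Theorem \ref{vrate} when $\gamma=0$.

\begin{proof}[Proof of Theorems \ref{vrate} and \ref{vlaw} when $\gamma>0$]
The covariance of $a^{-1/2}Z(s_n^*+\cdot)$ tends to (\ref{cov}), and its cumulants of order $k\ge3$ are $O(a^{1-k/2})$. Lemma \ref{fluct}, applied to the gradient, gives tightness. Hence this field converges in law to $\G$, locally uniformly. In the same way, $a^{-1/2}\nabla Z(s_n^*)\wln N(0,\Omega)$, because $\int(\phi')^2=1/(4\sqrt\pi)$.

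Let $\gamma=\infty$. Lemmas \ref{fluct} and \ref{crude} give
\[
0=\nabla M(\hat s)=\nabla Z(s_n^*)-\big[ah^2\{A+o_p(1)\}+O_p(\sqrt a)\big](\hat s-s_n^*).
\]
Since $\sqrt a=o(ah^2)$, we obtain $r_n^{-1}(\hat\theta-\theta_n^*)\wln N(0,A^{-1}\Omega A^{-1})$.

Let $0<\gamma<\infty$. Then $a^{-1/2}\{M(s_n^*+s)-\E M(s_n^*)\}$ converges locally uniformly in law to $\G(s)-\sqrt\gamma\,s^TAs/2$. The limit tends to $-\infty$ as $|s|\to\infty$, by stationarity and Gaussian concentration on unit cubes. A continuous Gaussian process on $\R^D$ with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). As $d_n=O_p(1)$, the argmax theorem gives $\hat s-s_n^*\wln\zeta_\gamma$.

In both cases, use $\theta_n^*=b_n+o(b)$ to conclude.
\end{proof}

\noindent{\it Preparation for the case $\gamma=0$.} Put
\[
\ell=\tfrac D4\log(1/\gamma_n),\qquad\sigma=r_n\asymp(a\ell)^{-1/4},\qquad T=\sigma/h.
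\]
Then $\ell\to\infty$, $\ell=O(\log N)=o(a)$ and $D\log T=\ell+O(\log\ell)$. If $b\ge\sigma\sqrt\ell$, Lemma \ref{crude} already proves Theorem \ref{vrate}, so assume $b\le\sigma\sqrt\ell$. Since $\sigma\sqrt\ell\to0$, we can choose $\rho_n\to0$ with $\sigma\sqrt\ell=o(\rho_n)$ and $\rho_n\le\sigma\ell$. Then $|\hat\theta|\le\rho_n$ wpa1.

Let $B=\ell^{1/8}$ and $G=\ell^{1/16}$. Consider the blocks $s_j+[0,B]^D$, where $s_j=s_0+(B+G)j$ and $j\in\mathbb Z^D$. If $s_0$ is uniform on $[0,B+G]^D$, a given point is uncovered with probability at most $DG/B$. By Fubini's theorem, we can fix a nonrandom $s_0$ for which $\hat s$ lies in a block wpa1. Put
\[
\theta_j=hs_j,\quad\cJ=\{j:|\theta_j|\le2\rho_n\},\quad\cJ_L=\{j:|\theta_j|\le L\sigma\},\quad n_*=\{T/(B+G)\}^D.
\]
The points $\theta_j/\sigma$ form a shifted lattice with cell volume $1/n_*$, and $\log n_*=\ell+O(\log\ell)$.

Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Set $\tilde\phi(t)=\phi(t)\chi(t/\log\ell)$ and $k_s=K\tilde\phi(\xi-z^Ts)$. For a suitable constant $C_1$, all $k_s$ with $s\in[0,B]^D$ vanish outside $E=\{|\xi|\le C_1B\}$. Write $E_j=\{|\xi-z^Ts_j|\le C_1B\}$. Define the reference intensity
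\[
\mu_*(dw,d\xi)=a\{g^w(0)-C_0(b^2+\sigma^2)\}\,\Pi_n(dw)\,d\xi,
\]
with $C_0$ so large that $\mu\ge\mu_*$ on $E_j$ for all $j\in\cJ_1$. This is possible because $hB=o(\sigma)$. We write $P_*$ and $\E_*$ when $\eta$ has intensity $\mu_*$.

The function $\Lambda(t)=\mu_*(e^{tk_s}-1)$ does not depend on $s$, and $\Lambda''(t)\sim a\tau^2$ whenever $t\to0$. Define $\lambda>0$ by $\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\ell$. The left side equals $\int_0^\lambda t\Lambda''(t)dt$, so
\begin{equation}\label{lam}
\lambda\sim\tau^{-1}\sqrt{2\ell/a}\to0,\qquad a\lambda\sigma^2\to\kappa:=\tau^{-1}\sqrt{D/2}.
\end{equation}
Finally, let $\cG=\ell^{-6}\mathbb Z^D\cap[0,B]^D$, so that $\log|\cG|=O(\log\ell)$, and put
\[
\Xi(s)=\lambda\{\eta(k_s)-\Lambda'(\lambda)\},\quad V=\max_{s\in\cG}\Xi(s),\quad V_j=\max_{s\in\cG}\Xi(s_j+s),\quad\bar F(y)=P_*(V>y).
\]
By construction, $\E_*e^{\Xi(s)}=e^{-\ell}$. The shear $\xi\mapsto\xi-z^Ts_j$ shows that $V_j$ has the law of $V$ under the intensity
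\[
\mu_j(dw,d\xi)=a\,g^w(z^T\theta_j+h\xi-R)\,\Pi_n(dw)\,d\xi.
\]
The probability of $\{V>y\}$ increases with the intensity on $E$.

\begin{lem}\label{disc}
There are constants $C_n$ such that
\[
\max_{j\in\cJ}\Big|\sup_{s\in s_j+[0,B]^D}\lambda M(s)-V_j-C_n\Big|=o_p(\ell^{-2}).
\]
\end{lem}

\begin{proof}
On these blocks, $|hs|\le3\rho_n$ and $\log(e+|s|)=O(\ell)$. Also $\lambda a\rho_n^2=O(\ell^2)$ and $\lambda\sqrt{a\ell}=O(\ell)$. The function $\psi=\phi-\tilde\phi$ satisfies $\|\psi\|_*+\int(1+t^2)\psi(t)dt=O(\ell^{-10})$. Since $|g^w(t)-g^w(0)|\le Ct^2$, the mean of $\lambda M-\Xi$ is constant up to $O(\ell^{-8})$. Its centered part is uniformly $O_p(\ell^{-9})$ by Lemma \ref{fluct}.

Since $\int\tilde\phi'=0$, the same bounds give $|\nabla\E\Xi|=O(\ell^2)$ and $|\nabla(\Xi-\E\Xi)|=O_p(\ell)$, uniformly. Passing to the grid therefore costs $O_p(\ell^{-4})$.
\end{proof}

The next lemma compares exceedance probabilities without evaluating them. Part (ii) is a quantitative form of the Gibbs conditioning principle (see Csisz\'ar, 1984).

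\begin{lem}\label{one}
The following hold uniformly in $|y|\le\ell^{3/5}$.
\begin{enumerate}
\item[(i)] $\log\bar F(y)=-\ell-y+O(\sqrt\ell)$.
\item[(ii)] Let $P_\delta$ refer to the intensity $e^\delta\mu_*$, where $\delta=\delta(w)$ has supremum norm $\|\delta\|\le\ell^{3/4}\sigma^2$. Uniformly in $\delta$,
\[
\log\frac{P_\delta(V>y)}{\bar F(y)}=\sigma^{-2}\Big\{\kappa\int K\delta g_0\,d\Pi+o(\|\delta\|)\Big\}.
\]
\item[(iii)] For each fixed $C$, $\bar F(y-C\ell^{-2})\le\{1+o(1)\}\bar F(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Markov's inequality gives $\bar F(y)\le|\cG|e^{-\ell-y}$. For the lower bound, put $y'=\Lambda'(\lambda)+y/\lambda$ and choose $\lambda'$ with $\Lambda'(\lambda')=y'+2\tau\sqrt a$. Then $\lambda'/\lambda=1+O(\ell^{-2/5})$. Under the law with density $\exp\{\lambda'\eta(k_0)-\Lambda(\lambda')\}$, Chebyshev's inequality places $\eta(k_0)$ in $(y',y'+4\tau\sqrt a)$ with probability at least $1/2$. Convexity gives $\Lambda(\lambda')\ge\lambda'\Lambda'(\lambda)-\ell$. Hence
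\[
\bar F(y)\ge\tfrac12\exp\{\Lambda(\lambda')-\lambda'y'-4\tau\lambda'\sqrt a\}\ge\exp(-\ell-y-C\sqrt\ell).
\]

(ii) Restrict the process to $E$, where $\mu_*(E)=O(aB)$, and suppose $\|\delta\|>0$. The number $J=\mu_*\{\delta(e^{\lambda k_s}-1)\}$ is the same for all $s\in\cG$. By (\ref{lam}), it has the expansion on the right side of (ii). Let $\Upsilon=(\eta-\mu_*)(\delta)-J$ and $t_0=\ell^{3/4}\sigma^2/\|\delta\|\ge1$. For $t=\pm t_0$,
\[
\E_*\{e^{t\Upsilon}1(V>y)\}\le\sum_{s\in\cG}\E_*e^{t\Upsilon+\Xi(s)-y}
=\sum_{s\in\cG}\exp\big[-\ell-y+\mu_*\{e^{\lambda k_s}(e^{t\delta}-1-t\delta)\}\big].
\]
The last integral is $O(aB\ell^{3/2}\sigma^4)=O(B\sqrt\ell)$. By (i), $\log\E_*(e^{\pm t_0\Upsilon}\mid V>y)\le CB\sqrt\ell$. Under the conditional law, Jensen's inequality gives
\[
-t_0^{-1}\log\E e^{-t_0\Upsilon}\le\E\Upsilon\le\log\E e^\Upsilon\le t_0^{-1}\log\E e^{t_0\Upsilon}.
\]
Thus $|\log\E_*(e^\Upsilon\mid V>y)|\le CB\ell^{-1/4}\|\delta\|/\sigma^2$. The log likelihood ratio of $P_\delta$ to $P_*$ is $\Upsilon+J-\mu_*(e^\delta-1-\delta)$, and its last term is at most $CaB\|\delta\|^2\le CB\ell^{-1/4}\|\delta\|/\sigma^2$ in size. Since $B\ell^{-1/4}\to0$, (ii) follows.

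(iii) Let $\varepsilon=\sigma^2/\sqrt\ell$. Under $P_*$, divide every $\xi$ by $1+\varepsilon$. The resulting process has intensity $(1+\varepsilon)\mu_*$. Denote its field and grid maximum by $\Xi'$ and $V'$. By (ii), $P(V'>y)\sim\bar F(y)$. Since $\tilde\phi$ is even and unimodal,
\[
\Xi'\{s/(1+\varepsilon)\}\ge\Xi(s)+c\lambda\varepsilon\,\eta\{K1(1\le|\xi-z^Ts|\le2)\}.
\]
Let $\mathcal B$ be the event that the last Poisson integral is at least half its mean, which has order $a$, for every $s\in\cG$. Then $P_*(\mathcal B)\ge1-|\cG|e^{-ca}\to1$. Increasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorem 20.4). So $\mathcal B\cap\{V>y-C\ell^{-2}\}$ has probability at least $\{1-o(1)\}\bar F(y-C\ell^{-2})$.

On this event, $\sup_{[0,B]^D}\Xi'\ge y+c\ell^{-1/2}$ by (\ref{lam}). The gradient of $\Xi'$ has mean zero. By Lemma \ref{fluct} with $t=\ell^2$, it is $O(\ell^2)$ on $[0,B]^D$, except with probability $O(B^De^{-\ell^2})=o\{\bar F(y)\}$. Outside this exception we have $V'>y$, which proves (iii).
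\end{proof}

We now show that the blocks are asymptotically independent at high levels. The argument is a Poisson counterpart of the normal comparison method of Berman (1964), combined with a truncation of the kind used for random energy models. This is where (\ref{sub}) is needed.

\begin{lem}\label{indep}
Assume (\ref{sub}) and fix $L$. Let $\eta$ have any intensity $\mu'$ with $\mu'\le e^{C\sigma^2}\mu_*$ on $\bigcup_{j\in\cJ_L}E_j$. Let the levels $y_j$ satisfy $\max_j|y_j|=O(\sqrt\ell)$. With $j$ ranging over $\cJ_L$,
\[
e^{-\sum_jP(V_j>y_j-\ell^{-2})}-o(1)\le P(V_j\le y_j\text{ for all }j)\le e^{-\sum_jP(V_j>y_j+\ell^{-2})}+o(1).
\]
\end{lem}

\begin{proof}
For a stratum $\alpha$, let $1_\alpha$ be its indicator and $\omega_\alpha>0$ its $\omega$-mass. Put
\[
\Lambda_\alpha(t)=\mu_*\{1_\alpha(e^{tk_s}-1)\},\qquad\Xi_\alpha(s)=\lambda\{\eta(1_\alpha k_s)-\Lambda_\alpha'(\lambda)\}.
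\]
Then $\Xi=\sum_\alpha\Xi_\alpha$ and $\log\E_*e^{\Xi_\alpha(s)}=-\{\omega_\alpha+o(1)\}\ell$. Replacing $\mu_*$ by $\mu'$ raises each logarithmic moment generating function below by at most $O(\sigma^2a\lambda)=O(1)$. Let $W_j=\max_\alpha\max_{s\in\cG}\Xi_\alpha(s_j+s)$.

\medskip\noindent{\it Step 1: truncation.}
Integrating $e^{\lambda k_{s'}}-e^{\lambda k_s}\ge\lambda e^{\lambda k_s}(k_{s'}-k_s)$ shows that $\mu_*(1_\alpha e^{\lambda k_s}k_{s'})\le\Lambda_\alpha'(\lambda)$. Hence $\log\E_*e^{\Xi(s)+t\Xi_\alpha(s')}\le-\ell+Ct^2\ell$ for $0\le t\le1$. Take $t=\ell^{-3/20}$ and sum Markov's inequality over $s,s',\alpha$ and $j$. This gives
\begin{equation}\label{trunc}
\sum_jP(V_j>y_j,\ W_j>\ell^{9/10})\le\exp(-\ell^{3/4}+C\ell^{7/10})\to0.
\end{equation}
Let $F_j$ be $\ell^2\min(V_j-y_j,\,2\ell^{9/10}-W_j)$, clipped to $[0,1]$. Then
\[
1(V_j>y_j+\ell^{-2},\ W_j\le\ell^{9/10})\le F_j\le1(V_j>y_j).
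\]
Since $\max_j\E F_j\to0$, we have $\prod_j(1-\E F_j)=\exp(-\sum_j\E F_j)+o(1)$. By (\ref{trunc}), it suffices to prove
\begin{equation}\label{prod}
\E\prod_j(1-F_j)-\prod_j(1-\E F_j)\to0,
\end{equation}
and to use this at the levels $y_j$ and $y_j-\ell^{-2}$.

\medskip\noindent{\it Step 2: reduction to pairs.}
Let $\mathcal D_oF$ be the change in $F$ when a point $o$ is added. Form $\eta^t$ by keeping each point of $\eta$ with probability $t$ and adding an independent Poisson process of intensity $(1-t)\mu'$. For bounded functionals of a Poisson process of finite intensity,
\[
\mathrm{Cov}(F,F')=\int_0^1\!\!\int\E\{\mathcal D_oF(\eta)\,\mathcal D_oF'(\eta^t)\}\,\mu'(do)\,dt
\]
(Last and Penrose, 2017, Theorem 20.2). Adding a point raises $V_j$ and $W_j$ by amounts in $[0,C\lambda]$. Therefore
\[
|\mathcal D_oF_j|\le C\lambda\ell^2\,1(o\in E_j)\,1_{\mathcal A_j},\qquad\mathcal A_j=\{V_j>y_j-1,\ W_j\le2\ell^{9/10}\}.
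\]
Order the indices, telescope the difference in (\ref{prod}), and use $|\mathcal D_o\prod_i(1-F_i)|\le\sum_i|\mathcal D_oF_i|$. The absolute difference is at most
\begin{equation}\label{pairs}
C\lambda^2\ell^4\sum_{i\ne j}\mu'(E_i\cap E_j)\sup_tP(\eta\in\mathcal A_i,\ \eta^t\in\mathcal A_j).
\end{equation}
Note that $\lambda^2\ell^4\mu'(E_i)=O(\ell^6)$.

\medskip\noindent{\it Step 3: a bound for two grid points.}
Let $\cV_\alpha\subset\R^q$ be the span of all vectors $(\bx^{\rm d},\bx^{\rm c})$ with $\bx^{\rm d}=\alpha$. Let $P_\alpha$ be the orthogonal projection onto $\R^{p+1}\otimes\cV_\alpha$. On stratum $\alpha$, the function $z^Tv$ is a polynomial in $(\bar u,\bx^{\rm c})$ of degree at most $p+1$. Its supremum norm on a fixed cube containing the support is at least $c|P_\alpha v|$, by equivalence of norms. A polynomial of degree at most $k$ with supremum norm one on a cube has modulus at most $t$ on a subset of volume $O(t^{1/k})$ (Brudnyi and Ganzburg, 1973). Thus
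\begin{equation}\label{ball}
\Pi_n(\bx^{\rm d}=\alpha,\ |z^Tv|\le t)\le C(t/|P_\alpha v|)^{1/(p+1)}.
\end{equation}

Take grid points $s,s'$ of blocks $i,j$. Let $\cS$ be any set of strata with $|P_\alpha(s-s')|\ge\sqrt G$ for all $\alpha\in\cS$. A superscript $t$ refers to $\eta^t$. If $\eta\in\mathcal A_i$ and $\eta^t\in\mathcal A_j$, with the grid maxima attained at $s$ and $s'$, then
\begin{equation}\label{two}
\Xi(s)+\sum_{\alpha\in\cS}\Xi^t_\alpha(s')\ge-C\ell^{9/10}.
\end{equation}
The joint Laplace functional is
\[
\log\E e^{\eta(F)+\eta^t(F')}=\mu'(e^F-1)+\mu'(e^{F'}-1)+t\mu'\{(e^F-1)(e^{F'}-1)\}.
\]
Use it with $F=\lambda k_s$ and $F'=\lambda\sum_{\alpha\in\cS}1_\alpha k_{s'}$. The product $k_sk_{s'}$ vanishes unless $|z^T(s-s')|\le4\log\ell$. By (\ref{ball}), the cross term is at most $Ca\lambda^2(\log\ell/\sqrt G)^{1/(p+1)}=o(\ell)$. Markov's inequality therefore bounds the probability of (\ref{two}), uniformly, by
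\begin{equation}\label{joint}
\exp\Big[-\Big\{1+\sum_{\alpha\in\cS}\omega_\alpha-o(1)\Big\}\ell\Big].
\end{equation}
Summing over $s$ and $s'$ costs only a factor $e^{o(\ell)}$.

\medskip\noindent{\it Step 4: counting pairs.}
Fix a small $\varepsilon>0$. Classify the pairs $(i,j)$ by the set $\mathcal F=\{\alpha:|P_\alpha(s_i-s_j)|\le T^\varepsilon\}$. Put $\cV=\sum_{\alpha\in\mathcal F}\cV_\alpha$ and $d=\dim\cV/q$. The vector $s_i-s_j$ has length $O(T)$, and its projection onto $\R^{p+1}\otimes\cV$ has length $O(T^\varepsilon)$. A volume count shows that the class contains at most $\exp[\{2-d+\varepsilon d+o(1)\}\ell]$ pairs. There are three cases.

If $0<d<1$, take $\cS$ to be the complement of $\mathcal F$. Its mass is at least $1-\omega(\cV)$. By (\ref{joint}), the class contributes at most $\exp[\{\omega(\cV)-d+\varepsilon+o(1)\}\ell]$ to (\ref{pairs}).

If $d=1$, use $|s-s'|\ge G$. The spaces $\cV_\alpha$ span $\R^q$, so $|P_\alpha(s-s')|\ge cG\ge\sqrt G$ for some $\alpha$. Taking $\cS=\{\alpha\}$ bounds the contribution by $\exp[\{\varepsilon-\min_\alpha\omega_\alpha+o(1)\}\ell]$.

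If $d=0$, take all strata in $\cS$. By (\ref{ball}), $\mu'(E_i\cap E_j)\le CaB(B/T^\varepsilon)^{1/(p+1)}$. The contribution is at most $T^{-\varepsilon/(p+1)}e^{o(\ell)}$.

There are finitely many classes. By (\ref{sub}), all contributions tend to zero if $\varepsilon$ is small enough. This proves (\ref{prod}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{vrate} when $\gamma=0$]
For fixed $t>0$, let $y(t)=\inf\{y:n_*\bar F(y)\le t\}$. Parts (i) and (iii) of Lemma \ref{one} give
\begin{equation}\label{quant}
y(t)=O(\sqrt\ell),\qquad n_*\bar F\{y(t)+O(\ell^{-2})\}\to t.
\end{equation}
On $\bigcup_{j\in\cJ_1}E_j$ we have $\mu\ge\mu_*$, and $|\cJ_1|\ge cn_*$. Monotonicity and Lemma \ref{indep} with $\mu'=\mu_*$ give
\begin{equation}\label{near}
\limsup_nP\Big\{\max_{j\in\cJ_1}V_j\le y(t)+\ell^{-2}\Big\}\le e^{-ct}.
\end{equation}

Now let $j\in\cJ$ satisfy $|\theta_j|\ge L(b+\sigma)$, with $L$ large. On $E$,
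\[
\log(d\mu_j/d\mu_*)\le\delta_j(w):=C(b^2+\sigma^2)-c(z^T\theta_j)^2.
\]
Here $\|\delta_j\|\le C|\theta_j|^2=o(1)$ and $\int K\delta_jg_0\,d\Pi\le-c|\theta_j|^2$. We claim that
\begin{equation}\label{far}
P\{V_j>y(t)\}\le\bar F\{y(t)\}\exp(-c|\theta_j|^2/\sigma^2).
\end{equation}
If $|\theta_j|\le\ell^{1/3}\sigma$, this follows from monotonicity and Lemma \ref{one}(ii). Otherwise, for $s\in\cG$,
\[
\log\E e^{\Xi(s_j+s)}\le-\ell+\mu_*\{(e^{\delta_j}-1)(e^{\lambda k_s}-1)\}\le-\ell-c|\theta_j|^2/\sigma^2.
\]
Markov's inequality and Lemma \ref{one}(i) then give (\ref{far}), since $|\theta_j|^2/\sigma^2\ge\ell^{2/3}$ absorbs the error $O(\sqrt\ell)$.

The sum of (\ref{far}) over these $j$ is at most $Cte^{-cL^2}$. Recall that $\hat s$ lies in a block indexed by $\cJ$ wpa1, and that $hB=o(\sigma)$. With (\ref{near}) and Lemma \ref{disc}, we get
\[
\limsup_nP\{|\hat\theta|>2L(b+\sigma)\}\le e^{-ct}+Cte^{-cL^2}.
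\]
Take $t=L$ and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vlaw}(c)]
Now $b=O(\sigma)$. Fix $L$. Uniformly on $E$ and in $j\in\cJ_L$,
\[
\log(d\mu_j/d\mu_*)=g_0^{-1}\big\{C_0(b^2+\sigma^2)-\tfrac12|g_2|(z^T\theta_j-R)^2\big\}+o(\sigma^2).
\]
In particular, Lemma \ref{indep} applies to $\mu$. Bound the remainder above and below by constants, and use monotonicity and Lemma \ref{one}(ii). Since $h^2=o(\sigma)$, completing the square gives
\[
P(V_j>y)=\bar F(y)\exp\Big\{C_n'-\frac{\kappa}{2\sigma^2}(\theta_j-b_n)^TA(\theta_j-b_n)+o(1)\Big\}.
\]
This is uniform in $j\in\cJ_L$ and $|y|\le\ell^{3/5}$, and the bounded constants $C_n'$ do not depend on $j$, $y$ or $L$. Pass to a subsequence along which $C_n'\to C'$ and $b_n/\sigma\to b_*$. Put $\varrho(v)=\exp\{C'-\kappa(v-b_*)^TA(v-b_*)/2\}$.

Let $\mathcal R$ be a half-open rectangle inside the ball of radius $L$. Let $\Gamma_1$ and $\Gamma_2$ be the integrals of $\varrho$ over $\mathcal R$ and over the rest of the ball. Let $V^{(1)}$ be the largest $V_j$ with $\theta_j/\sigma\in\mathcal R$, and $V^{(2)}$ the largest among the other $j\in\cJ_L$. Lemma \ref{indep}, (\ref{quant}) and convergence of Riemann sums give
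\[
P\{V^{(1)}\le y(t_1)+O(\ell^{-2}),\ V^{(2)}\le y(t_2)+O(\ell^{-2})\}\to e^{-t_1\Gamma_1-t_2\Gamma_2}.
\]
Now $n_*\bar F(y)>t$ if and only if $y<y(t)$. So $n_*\bar F(V^{(1)}-\ell^{-2})$ and $n_*\bar F(V^{(2)})$ converge jointly to independent exponential variables with rates $\Gamma_1$ and $\Gamma_2$. As $\bar F$ is nonincreasing,
\[
\liminf_nP(V^{(1)}>V^{(2)}+\ell^{-2})\ge\Gamma_1/(\Gamma_1+\Gamma_2).
\]

Let $\hat\jmath$ index the block containing $\hat s$. On the last event, Lemma \ref{disc} shows that $\hat\jmath$ is not in the second group, apart from an event of vanishing probability. By Theorem \ref{vrate}, $\limsup_nP(\hat\jmath\notin\cJ_L)\to0$ as $L\to\infty$. Hence
\[
\liminf_nP(\theta_{\hat\jmath}/\sigma\in\mathcal R)\ge\int_{\mathcal R}\varrho\Big/\int_{\R^D}\varrho.
\]
Every open set is a countable disjoint union of such rectangles. The portmanteau theorem gives $\theta_{\hat\jmath}/\sigma\wln N(b_*,\kappa^{-1}A^{-1})$. Since $|\hat\theta-\theta_{\hat\jmath}|\le ChB=o(\sigma)$, (\ref{small}) follows.
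\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Suppose that (\ref{small}) holds for all bandwidths of the stated kind. For fixed $\gamma\in(0,1)$, take $h_1=n^{-1/2}$ and $h=(\gamma/N)^{1/5}$. These satisfy (\ref{bw}) and $b=o(r_n)$, and Theorem \ref{vlaw}(b) gives $\hat\theta/r_n\wln\{\gamma\log(e/\gamma)\}^{1/4}\zeta_\gamma$. Given any sequence of values of $\gamma$ tending to zero, run through it so slowly in $n$ that both bandwidth properties persist and the Prokhorov distance between these two laws tends to zero. It follows that
\[
\{\gamma\log(1/\gamma)\}^{1/4}\zeta_\gamma\wln N(0,\tau\sqrt{2/D}\,A^{-1})\qquad(\gamma\to0).
\]
By Fatou's lemma, $\E(\zeta_\gamma^TA\zeta_\gamma)\ge\{1-o(1)\}\tau\sqrt{2D}\{\gamma\log(1/\gamma)\}^{-1/2}$.

We convert this into a bound on the maximum; related identities are known for Brownian motion with parabolic drift (see Janson, 2013). The variable $\Psi(\gamma)=\max_s\{\G(s)-\sqrt\gamma s^TAs/2\}$ is convex in $\sqrt\gamma$, with derivative $-\zeta_\gamma^TA\zeta_\gamma/2$ almost everywhere. Since $\E\Psi(1)\ge0$,
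\begin{equation}\label{low}
\E\Psi(\gamma)\ge\int_\gamma^1\frac{\E(\zeta_t^TA\zeta_t)}{4\sqrt t}\,dt\ge\{1-o(1)\}\,\tau\{(D/2)\log(1/\gamma)\}^{1/2}.
\end{equation}

For an upper bound, let $\mathbb H$ be a continuous centered stationary Gaussian field on $\R^k$ with variance $v^2>0$. On a unit cube $I$, Gaussian concentration gives $\E\exp(\rho\sup_I\mathbb H)\le\exp(C\rho+\rho^2v^2/2)$. Summing over cubes and using Jensen's inequality, we obtain for $\rho\ge1$
\[
\E\sup_s\{\mathbb H(s)-c\sqrt\gamma|s|^2\}\le C+\frac{\rho v^2}2+\frac{k\log(1/\gamma)}{4\rho}.
\]
For small $\gamma$, the minimum of the right side is $C+v\{(k/2)\log(1/\gamma)\}^{1/2}$.

Put $\bar\omega=\omega(\cV)$ and $d=\dim\cV/q<\bar\omega$. Splitting (\ref{cov}) according to whether $\bx\in\cV$ represents $\G$ as a sum $\G_1+\G_2$ of independent stationary fields. The field $\G_1$ has variance $\bar\omega\tau^2$ and depends only on a projection of $s$ of rank $dD$. For $0<t<1$, write $\G=(1-t)\G_1+(t\G_1+\G_2)$. Give half the drift to each term, and apply the upper bound with $k=dD$ and $k=D$ respectively. Comparison with (\ref{low}) yields
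\[
1\le(1-t)\sqrt{\bar\omega d}+\sqrt{t^2\bar\omega+1-\bar\omega}.
\]
At $t=1$ the right side equals one and has derivative $\bar\omega-\sqrt{\bar\omega d}>0$. The inequality therefore fails for $t$ slightly below one, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{incons}]
The Poisson reduction needs only $h_1\to0$. Suppose that $\hat\theta\to0$ in probability. Choose $\rho_n\to0$ with $\rho_n\ge N^{-1/2}$ and $|\hat\theta|\le\rho_n$ wpa1. Let $M^*$ be the maximum of $M$ over $|hs|\le\rho_n$, attained at $s^*$, and let $y$ be a median of $M^*$. Then
\begin{equation}\label{med}
\limsup_nP\Big(\sup_sM(s)>y\Big)\le1/2.
\end{equation}

For a large fixed $k$, three events hold wpa1. First, for every $s$ with $|hs|\le\rho_n$, at most $k$ points satisfy $|\xi-z^Ts|\le\log N$. Indeed, a union bound over unit cubes gives failure probability at most $Ch^{-D}(a\log N)^k=CN^Da^{k-D}(\log N)^k\to0$. Second, more than $k$ points have $|h\xi|\le\rho_n$ and $K\ge c$, because $N\rho_n\to\infty$. Third, there are at most $CN$ points in all.

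On these events, select the points whose residual at $s^*$ is at most $\log N$ in modulus. Among the other points, select also the one contributing most to $M(s^*)$. Let $C_z=\sup|z|$. By the second event, that contribution is at least $c\phi\{(C_z+1)\rho_n/h\}$. Since $\rho_n/(h\log N)\to\infty$, all selected points lie in the strip $|h\xi|\le(2C_z+2)\rho_n$.

Halving $\xi$ and $s^*$ decreases no contribution. It multiplies that of the last selected point by at least $\exp\{3(\log N)^2/8\}>CN$. After halving, the selected points alone thus give a value larger than $M^*$.

Form $\eta'$ by keeping each point in the strip with a fixed probability $c_1$ and halving its $\xi$. The criterion of $\eta'$ exceeds $y$ somewhere with probability at least $c_1^{k+1}\{1/2-o(1)\}$. Its intensity is at most $Cc_1a\,\Pi_n(dw)d\xi$, whereas $\mu\ge ca\,\Pi_n(dw)d\xi$ on $|h\xi|\le c$. For small $c_1$, we can therefore construct $\eta$ to contain independent copies of $\eta'$, translated in $\xi$ to disjoint strips, whose number has order $1/\rho_n\to\infty$. A translation in $\xi$ is absorbed by the intercept, and all terms of $M$ are nonnegative. Hence $\sup_sM(s)>y$ wpa1, contradicting (\ref{med}).
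\end{proof}

\begin{proof}[Proof of Theorem \ref{ci}]
Replacing $n$ by $\lfloor n/k\rfloor$ preserves (\ref{bw}) and the order of $r_n$. Along a subsequence, one case of Theorem \ref{vlaw} applies with negligible bias. Each limit is symmetric about zero; for $\zeta_\gamma$, this holds because $\G(-\cdot)$ and $\G$ have the same law.

No coordinate of $\zeta_\gamma$ has an atom at zero. To see this, note that $\zeta_\gamma$ is a zero of the smooth map $s\mapsto\nabla\G(s)-\sqrt\gamma As$, whose value at each point is Gaussian with nonsingular covariance $\Omega$. Cover a compact part of a coordinate hyperplane by $O(\varepsilon^{1-D})$ balls of radius $\varepsilon$. If the derivative of the map is bounded there by $C$, a zero in a ball forces the value at its center to have size at most $C\varepsilon$. This has probability $O(\varepsilon^D)$. Let $\varepsilon\to0$ and then $C\to\infty$.

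Thus each estimate lies above its target with probability tending to $1/2$, and likewise below. By independence, the interval misses with probability tending to $2\cdot2^{-k}$.
\end{proof}

\begin{center}{\large\sc References}\end{center}
\begingroup\small\frenchspacing
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item arXiv:2612.18415 (2026). Minimum-spacing midpoints and their application to mode estimation.
\item Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95, 473--480.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Annals of Mathematical Statistics}, 35, 502--516.
\item Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. \emph{Annals of Applied Probability}, 16, 1--14.
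\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7, 345--356.
\item Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. \emph{Annals of Statistics}, 44, 489--514.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42, 1564--1597.
\item Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Annals of Probability}, 12, 768--793.
\item D\"umbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scandinavian Journal of Statistics}, 32, 247--264.
\item Eddy, W. F. (1980). Optimum kernel estimators of the mode. \emph{Annals of Statistics}, 8, 870--882.
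\item Feng, Y., Fan, J. and Suykens, J. A. K. (2020). A statistical learning approach to modal regression. \emph{Journal of Machine Learning Research}, 21(2), 1--35.
\item Grund, B. and Hall, P. (1995). On the minimisation of $L^p$ error in mode estimation. \emph{Annals of Statistics}, 23, 2264--2284.
\item Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. \emph{Electronic Communications in Probability}, 18.
\item Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the mode. \emph{Journal of Econometrics}, 170, 92--101.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18, 191--219.
\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society: Series B}, 86, 586--622.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
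\item Lee, M. J. (1989). Mode regression. \emph{Journal of Econometrics}, 42, 337--349.
\item Ota, H., Kato, K. and Hara, S. (2019). Quantile regression approach to conditional mode estimation. \emph{Electronic Journal of Statistics}, 13, 3120--3160.
\item Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Annals of Mathematical Statistics}, 33, 1065--1076.
\item Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. \emph{Annals of Statistics}, 16, 629--647.
\item Ullah, A., Wang, T. and Yao, W. (2023). Semiparametric partially linear varying coefficient modal regression. \emph{Journal of Econometrics}, 235, 1001--1026.
\item Yamasaki, R. and Tanaka, T. (2023). Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046.
\item Yao, W. and Li, L. (2014). A new regression model: modal linear regression. \emph{Scandinavian Journal of Statistics}, 41, 656--671.
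\item Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient modal regression. arXiv:1602.06609.
\end{list}
\endgroup
\end{document}
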